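# Finite-Sample Offline Policy Interval Estimation without Sufficient Exploration: One Realizable Weight Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

When offline data do not cover the target policy, its value is identified only up to an interval, whose half-length is the minimax bias. We ask when this interval can be estimated with a sample size independent of the state space, using only a finite class $\mathcal W$ of importance weights bounded by $C$. The answer depends on the value that the weight takes where there are no data.

If $\mathcal W$ is only known to contain the projected importance weight, informative confidence intervals are impossible in general, and the best worst-case error of a point estimate is exactly twice the minimax bias. If $\mathcal W$ contains the *saturated* weight, which equals $C$ where the policy leaves the data, an explicit interval has coverage $1-\delta$ on every discounted MDP with bounded rewards. It lies within $O(\sqrt{C\ln(2|\mathcal W|/\delta)/((1-\gamma)n)})$ of the best interval obtainable from weights bounded by $C$, which is the identified interval whenever the projected weight is at most $C$. On continuous state spaces, neither this limit nor this rate can be improved. As an application, density-ratio realizability and coverability suffice for sample-efficient online learning over a finite policy class, with no value functions.

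## 1 Introduction

Offline policy evaluation (OPE) asks for the value of a policy, given transitions logged under some other distribution. If the policy reaches state-action pairs that this distribution never samples, the value cannot be recovered even from infinitely many transitions. The natural output is then an interval.

The paper *Offline Policy Interval Estimation without Sufficient Exploration or Realizability*, cited below as [OPI], identifies the best such interval. Its half-length, the minimax bias, is the smallest total variation norm of the distributional Bellman residual (DBR) of an importance weight. The estimator of [OPI] converges to this interval when the weight class contains the projected importance weight $w^\sharp_\pi$. It evaluates the norm with a universal function approximator, however, and its guarantee is asymptotic. Our objective is a guarantee at a stated sample size that depends only on the weight class.

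We first show that the assumption of [OPI] cannot give such a guarantee on continuous state spaces (Section 4). Even with two candidate weights, every honest interval can be forced to be trivial, and every point estimate to err by twice the minimax bias (Theorem 4.1).

We then change the assumption (Section 5). The *saturated weight* is capped at a level $C$ and equals $C$ where the policy leaves the data. If $w^\sharp_\pi\le C$, the two weights agree almost everywhere under the data distribution. Yet the saturated weight obeys a comparison principle: any other weight can be tested against it with a critic computed from the two weights alone (Lemma 6.1).

This gives an estimator with no value function class, completeness condition or exploration condition (Section 7). For any finite class containing the saturated weight, it is valid at every sample size (Theorem 7.1). Its excess length matches our lower bound in the sample size, horizon, cap, class size and confidence level (Theorem 6.3). Without any realizability, the same estimator attains the optimal factor two (Corollary 7.2). A long interval also signals missing data, which leads to an online algorithm based on density ratios alone (Theorem 7.4).

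**Mathematical notation.** For a finite signed measure $P$, let $P_\pm$ be its positive and negative parts, $\|P\|$ the sum of their masses, and $\langle f,P\rangle:=\int f\,dP$. We write $fP$ for the measure with density $f$ with respect to $P$. The symbols $\wedge$ and $\vee$ denote minima and maxima of functions or measures.

For nonnegative $P,Q$ with densities $p,q$ with respect to $P+Q$, the *extended ratio* $dP/dQ:=p/q\in[0,\infty]$ is defined $(P+Q)$-almost everywhere. A class contains such a function if it contains a version of it.

## 2 Related Work

We divide earlier methods according to whether they model value functions (Table 1).

Methods of the first kind test a weight against a class of value functions. Feng et al. (2021) obtain finite-sample intervals when the Q-function $q_\pi$ lies in a known kernel ball. The interval of Jiang and Huang (2020) is valid if either $q_\pi$ or the density ratio $w_\pi$ is realizable, and the latter presupposes exploration. Zhan et al. (2022) handle arbitrary data with capped weights and a realizable value class. In the online setting, Amortila et al. (2024a) combine coverability with realizability of both density ratios and a value function.

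Methods of the second kind model only weights. Huang et al. (2023) introduced recursively clipped occupancies and estimated them in low-rank MDPs, where a completeness property holds. The measure underlying our saturated weight is a discounted version of theirs. Amortila et al. (2024b) explore with weight functions under the stronger pushforward form of coverability.

The closest work is van der Laan and Kallus (2026), who showed that ratio realizability can replace completeness. Their method, FORE, iterates a relative-entropy projection, and its main analysis uses a convex class of bounded log-ratios. A coverage-stopped variant adds clipping and a learned coverage classifier to estimate the lower end of the identified interval.

**Table 1: Comparison of methods.** The saturated weight is denoted by $w^C_\pi$.

| Method | Exploration | Modeling requirement | Guarantee |
|---|---|---|---|
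| Feng et al. (2021) | not needed | $q_\pi$ | valid |
| Jiang and Huang (2020) | needed for $w_\pi$ | $q_\pi$ or $w_\pi$ | valid |
| [OPI] | not needed | $w^\sharp_\pi$, for optimality only | asymptotically valid and optimal |
| FORE | needed | $w_\pi$ | point estimate |
| Coverage-stopped FORE | not needed | ratio class and classifier | estimate of a lower bound |
| This paper | not needed | $w^C_\pi$, in any finite class | valid for every $n$, minimax rate |

Several of our techniques have precedents. Building tests from pairs of candidates goes back to Yatracos (1985), and appears in reinforcement learning in Xie and Jiang (2021) and van der Laan et al. (2026). Our factor two parallels that of Bousquet et al. (2019) in density estimation. Comparison principles are standard for obstacle problems such as the divisible sandpile (Levine and Peres, 2009). Our lower bounds hide latent labels in a large state space, following Foster et al. (2022) and Jia et al. (2024).

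To our knowledge, the minimax rate for intervals without exploration, the separation between the two realizability assumptions, and the online guarantee are new.

## 3 Preliminaries

**Offline policy evaluation.** Let $\mathcal X=\mathcal S\times\mathcal A$ be a standard Borel space. An environment consists of an initial distribution $\iota$, a transition kernel $T$ and a reward kernel with values in $[-1,1]$ and mean $\rho$. A stationary policy $\pi$ induces an initial state-action distribution $\iota_\pi$ and a transition operator $T_\pi$ on measures. For $\gamma\in(0,1)$, put $H:=1/(1-\gamma)$ and
$$F\nu:=(1-\gamma)\iota_\pi+\gamma T_\pi\nu .$$
The map $F$ is monotone and a $\gamma$-contraction in total variation. Its fixed point is the occupancy measure $\mu_\pi$, and the value is $J(\pi):=\langle\rho,\mu_\pi\rangle$.

The dataset has $n$ independent records $(s^0,x,r,s')$. Here $s^0\sim\iota$, $x\sim\beta$, and $(r,s')$ is the outcome of $x$. The distribution $\beta$ is arbitrary and unknown. An *instance* consists of an environment, $\beta$, $\pi$ and $\gamma$. We extend $s^0,s'$ to pairs $x^0,x'$ by drawing actions from $\pi$. The symbol $\mathbb E$ denotes expectation over one record, and inside it $f$ and $f'$ abbreviate $f(x)$ and $f(x')$.

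**Distributional Bellman residual.** The DBR of a weight $w\ge0$ is $\mathcal R(w):=H\,(F(w\beta)-w\beta)$. Equivalently,
$$\langle f,\mathcal R(w)\rangle=\langle f,\iota_\pi\rangle-\mathbb E[wf]+\gamma H\,\mathbb E[w(f'-f)].\tag{1}$$
Define
$$J_w:=\mathbb E[wr],\qquad \epsilon(w):=\|\mathcal R(w)\|,\qquad \mathcal I(w):=[J_w-\epsilon(w),\,J_w+\epsilon(w)].$$
Every $\mathcal I(w)$ contains $J(\pi)$, because $J(\pi)-J_w=\langle q_\pi,\mathcal R(w)\rangle$ and the normalized Q-function satisfies $|q_\pi|\le1$. Taking $f=1$ in (1) gives
$$\epsilon(w)=1-\mathbb Ew+2\|\mathcal R(w)_-\|=\mathbb Ew-1+2\|\mathcal R(w)_+\|.\tag{2}$$

**Minimax bias.** Let $\mu^\sharp_\pi$ be the unique solution of $\nu=(F\nu)_{\rm ac}$, where the subscript denotes the part absolutely continuous with respect to $\beta$. The projected importance weight $w^\sharp_\pi$ is its density, defined $\beta$-almost everywhere. Put $\epsilon_\star:=\epsilon(w^\sharp_\pi)$ and $\mathcal I_\star:=\mathcal I(w^\sharp_\pi)$. By [OPI, Theorem 4.1], $\mathcal I_\star$ is the smallest interval containing the values of all environments that generate the same data distribution. We use this fact only for interpretation.

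## 4 Irreducible Error at Finite Sample Sizes

Call an interval estimator *$\delta$-honest* on a family of instances if it contains $J(\pi)$ with probability at least $1-\delta$ on each of them. Our lower bounds use state spaces $\mathcal S\times[0,1)$ with $\mathcal S$ finite. The *noisy version* of a finite instance appends an independent uniform coordinate to every state.

**Theorem 4.1.** *Fix any $n$ and $\gamma$. For each statement below, there are such a state space and a class $\mathcal W$ of two $\{0,1\}$-valued weights for which it holds.*

1. *There is an instance with $\beta=\mu_\pi$ and $w^\sharp_\pi\in\mathcal W$ on which every estimator that is $\delta$-honest on $\{w^\sharp_\pi\in\mathcal W\}$ contains $[-1,1]$ with probability at least $1-2\delta$.*
2. *For every $\epsilon\in(0,1/2]$ and every point estimator $\hat J$,*
$$\sup\ \Pr\big(|\hat J-J(\pi)|\ge2\epsilon_\star\big)\ge\tfrac12,$$
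*where the supremum is over instances with $w^\sharp_\pi\in\mathcal W$ and $\epsilon_\star=\epsilon$.*

The proof is in Appendix A. The hard instances depend on $n$, so the theorem is compatible with the consistency result of [OPI].

The difficulty is that a weight may be zero either because the policy avoids a region or because it enters an unsampled part of that region. The next section removes this ambiguity.

## 5 Problem Setup: Saturated Weights

Fix a cap $C\ge1$.

**Definition 5.1** (Saturated weight). *Let $\nu_C$ be the unique fixed point of the contraction $\nu\mapsto C\beta\wedge F\nu$. The saturated weight and the saturated interval are*
$$w^C_\pi:=C\wedge\frac{d(F\nu_C)}{d\beta},\qquad \mathcal I_C:=\mathcal I(w^C_\pi).$$

Thus $w^C_\pi\beta=\nu_C$, and $w^C_\pi=C$ on the singular part of $F\nu_C$. Validity will require only the following weaker property.

**Definition 5.2** (Barrier). *The defect of $v:\mathcal X\to[0,C]$ is*
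$$d(v):=\mathcal R(v)_+(\{v<C\})+\|(v\beta-\mu_\pi)_+\|.$$
*We call $v$ a barrier if $d(v)=0$.*

**Proposition 5.1.** *On every instance:*

1. *$w^C_\pi$ is a barrier and $\mathcal R(w^C_\pi)\ge0$. Moreover $\mathcal I_\star\subset\mathcal I_C\subset[-1,1]$, with $\mathcal I_C=\mathcal I_\star$ if $w^\sharp_\pi\le C$.*
2. *The truncated ratio $v=C\wedge d\mu_\pi/d\beta$ is a barrier, and $\epsilon(v)\le2H\|(\mu_\pi-C\beta)_+\|$.*

*Proof.* The measure $\mathcal R(w^C_\pi)=H(F\nu_C-C\beta)_+$ is concentrated on $\{w^C_\pi=C\}$. Since $C\beta\wedge F\nu\le(F\nu)_{\rm ac}\le F\nu$, iterating from zero gives $\nu_C\le\mu^\sharp_\pi\le\mu_\pi$. Hence $w^C_\pi$ is a barrier.

Whenever $\mathcal R(w)\ge0$, equation (2) gives
$$\mathcal I(w)=\big[\mathbb E[w(1+r)]-1,\ 1-\mathbb E[w(1-r)]\big].\tag{3}$$
This applies to both $w^C_\pi$ and $w^\sharp_\pi$, and yields the inclusions. If $w^\sharp_\pi\le C$, then $\mu^\sharp_\pi$ solves the equation defining $\nu_C$, so the two measures coincide.

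For the second claim, $e:=\mu_\pi-v\beta=(\mu_\pi-C\beta)_+$ is concentrated on $\{v=C\}$. Thus $\mathcal R(v)=H(e-\gamma T_\pi e)$ is nonpositive on $\{v<C\}$ and has norm at most $2H\|e\|$. $\square$

Both barriers exist for every $\beta$. Assuming that $\mathcal W$ contains one therefore places no condition on exploration.

**Problem 5.1.** *Given a finite class $\mathcal W$ of measurable functions $\mathcal X\to[0,C]$, find the shortest interval that is $\delta$-honest on $\{w^C_\pi\in\mathcal W\}$.*

## 6 Theoretical Foundation of Finite-Sample OPI

For weights $w,v:\mathcal X\to[0,C]$ and a scale $\eta\in(0,1]$, define the critics
$$g:=1\wedge\frac{(w-v)_+}{\eta w},\qquad f:=g-\frac\eta2g^2,\tag{4}$$
with $g=0$ where $w=0$. Both take values in $[0,1]$ and are smoothed versions of $\mathbf 1\{w>v\}$. Define also the energy
$$D:=\gamma H\,\mathbb E[w(g'-g)^2].$$

**Lemma 6.1** (Comparison principle). *On every instance,*
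$$\langle g,\mathcal R(v)\rangle-\langle f,\mathcal R(w)\rangle\ \ge\ \mathbb E(w-v)_+-\frac\eta2\,\mathbb Ew+\frac\eta2D .\tag{5}$$

*Proof.* Put $k:=(w-v)_+/w$, with $k=0$ where $w=0$, and $u:=w\wedge v=w(1-k)$. Since $v-u\ge0$ and $g\,(v-u)=0$,
$$\langle g,\mathcal R(v)\rangle-\langle g,\mathcal R(u)\rangle=\gamma H\,\mathbb E[(v-u)g']\ge0 .$$
By (1),
$$\langle g,\mathcal R(u)\rangle-\langle f,\mathcal R(w)\rangle=\langle g-f,\iota_\pi\rangle+\mathbb E[wf-ug]+\gamma H\,\mathbb E[u(g'-g)-w(f'-f)].$$
The first term is nonnegative. For the second, $g$ maximizes $t\mapsto kt-\eta t^2/2$ on $[0,1]$, so
$$wf-ug=w\big(kg-\tfrac\eta2g^2\big)\ge w\big(k-\tfrac\eta2\big)=(w-v)_+-\tfrac\eta2w .$$
For the third,
$$u(g'-g)-w(f'-f)=w(g-g')(k-\eta g)+\tfrac\eta2\,w(g'-g)^2 .$$
The factor $k-\eta g$ is nonnegative and vanishes unless $g=1$, so the first summand is nonnegative. Adding the three bounds proves (5). $\square$

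If $v$ is a barrier, then $\langle g,\mathcal R(v)\rangle\le0$, because $g>0$ implies $v<C$. In that case a single moment of $\mathcal R(w)$ bounds the amount by which $w$ overstates the occupancy. The spare energy term will pay for the sampling error of this moment, which is what makes the rate scale with $\sqrt H$ rather than $H$.

**Corollary 6.2.** *$\mathcal I_C\subset\mathcal I(w)$ for every measurable $w:\mathcal X\to[0,C]$.*

*Proof.* Take $v=w^C_\pi$ in (5) and let $\eta\to0$ to get $\mathbb E(w-v)_+\le\|\mathcal R(w)_-\|$. By (2), the lower end of $\mathcal I(w)$ is
$$\mathbb E[w(1+r)]-1-2\|\mathcal R(w)_-\|\le\mathbb E[v(1+r)]-1 .$$
The right side is the lower end of $\mathcal I_C$ by (3). Replacing $r$ by $-r$ treats the upper end. $\square$

The next theorem shows that $\mathcal I_C$ is the right target for every honest method, whether or not it uses importance sampling.

**Theorem 6.3.** *Consider estimators on $\mathcal S\times[0,1)$ that are $\delta$-honest on $\{w^C_\pi\in\mathcal W\}$, with any sample size $n$.*

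1. *On the noisy version of any finite instance with $w^C_\pi\in\mathcal W$, every such estimator contains $\mathcal I_C$ with probability at least $1-2\delta$.*
2. *Let $C\ge1$, $\gamma\ge1/2$, $N\ge2$ and $\delta\le1/16$. There are a class of $N$ weights and an instance with $w^C_\pi\in\mathcal W$ and $\mu_\pi\le C\beta$, so that $\mathcal I_C$ is a point, on which every such estimator has length at least*
$$\frac15\min\left\{1,\sqrt{\frac{CH\ln(N/\delta)}{n}}\right\}$$
*with probability at least $7/16$.*

The proof is in Appendix B.

## 7 Estimation of Optimal Interval

### 7.1 Evaluating a policy

For $w,v\in\mathcal W$, take $g,f$ from (4). Given a rescaled reward $c\in[0,1]$, assign to each record the score
$$Z(w,v):=f(x^0)+w\,(c-f-\eta)+\gamma Hw\Big(f'-f+\frac\eta4(g'-g)^2\Big).\tag{6}$$
Let $\bar Z(w,v)$ be its average over the dataset.

**Algorithm 7.1: Saturated interval estimation**

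*Input:* dataset, finite class $\mathcal W$, cap $C$, level $\delta\in(0,1)$.

1. Set $\eta:=\sqrt{28\,CH\ln(4|\mathcal W|^2/\delta)/n}$. If $\eta>1$, return $[-1,1]$.
2. Compute $\max_{w\in\mathcal W}\min_{v\in\mathcal W}\bar Z(w,v)$. Call it $\Psi_-$ for $c=(1+r)/2$, and $\Psi_+$ for $c=(1-r)/2$.
3. Return the endpoints $\hat J_-:=2(\Psi_--\eta)-1$ and $\hat J_+:=1-2(\Psi_+-\eta)$.

The following is our main result.

**Theorem 7.1.** *Let $\mathcal W$ be a finite nonempty class of measurable functions $\mathcal X\to[0,C]$. On every instance, the following hold together with probability at least $1-\delta$.*

1. *For every $w\in\mathcal W$ with $\epsilon(w)\le1$, both $\hat J_-$ and $\hat J_+$ lie within $10\eta$ of $\mathcal I(w)$.*
2. *With $d_{\mathcal W}:=\min_{v\in\mathcal W}d(v)$, we have $\hat J_--2d_{\mathcal W}\le J(\pi)\le\hat J_++2d_{\mathcal W}$. In particular, the interval contains $J(\pi)$ if $\mathcal W$ contains a barrier.*
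3. *If $w^C_\pi\in\mathcal W$, then*
$$\mathcal I_\star\ \subset\ \mathcal I_C\ \subset\ [\hat J_-,\hat J_+]\ \subset\ \mathcal I_C+[-10\eta,10\eta].$$

The proof is in Appendix C. Together with Theorem 6.3, the third statement solves Problem 5.1 up to a universal constant in the worst-case excess length. The first statement needs no realizability, although the endpoints may then cross.

**Corollary 7.2.** *Let $\hat J$ be $(\hat J_-+\hat J_+)/2$ clipped to $[-1,1]$. On every instance, with probability at least $1-\delta$,*
$$|\hat J-J(\pi)|\le2\min_{w\in\mathcal W}\epsilon(w)+10\eta .$$
*If $w^\sharp_\pi\in\mathcal W$, the right side is at most $2\epsilon_\star+10\eta$.*

*Proof.* The interval $\mathcal I(w)$ contains $J(\pi)$ and has length $2\epsilon(w)$, so Theorem 7.1(1) gives the bound when $\epsilon(w)\le1$. Otherwise the bound is trivial. $\square$

By Theorem 4.1(2), the factor two cannot be reduced.

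**Infinite classes.** Suppose $v$ is a barrier and $v\le\tilde v\le C\wedge(v+\zeta)$. Then $\mathcal R(\tilde v)\le\mathcal R(v)+\gamma H\,T_\pi((\tilde v-v)\beta)$, so $d(\tilde v)\le(\gamma H+1)\zeta=H\zeta$. Also $\epsilon(\tilde v)\le\epsilon(v)+2H\zeta$. Theorem 7.1(1–2) can therefore be applied to a uniform-norm cover, shifted upward and capped at $C$, at an additional cost of $O(H\zeta)$.

### 7.2 Optimizing the policy

Let $\Pi$ be a finite class of stationary policies, and write $\epsilon_\pi(w)$ for the DBR norm under $\pi$.

**Corollary 7.3** (Offline). *Suppose $\mathcal W$ contains a barrier for every $\pi\in\Pi$. Run Algorithm 7.1 for each policy at level $\delta/|\Pi|$, and let $\hat\pi$ maximize $\hat J_-$. With probability at least $1-\delta$,*
$$J(\hat\pi)\ge\max_{\pi\in\Pi}\Big\{J(\pi)-2\min_{w\in\mathcal W}\epsilon_\pi(w)\Big\}-10\eta .$$

*Proof.* If $\epsilon_\pi(w)\le1$, Theorem 7.1 gives $J(\hat\pi)\ge\hat J_-(\hat\pi)\ge\hat J_-(\pi)\ge J(\pi)-2\epsilon_\pi(w)-10\eta$. Otherwise the bound is trivial. $\square$

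Now suppose the learner can run episodes. An episode starts from $\iota$ and stops after each step with probability $1-\gamma$. Its initial state and last transition form one record, with $x\sim\mu_\pi$ for the policy $\pi$ that was run.

**Theorem 7.4** (Online). *Assume the following for a known $\kappa$ and a known finite class $\mathcal G$ of functions $\mathcal X\to[0,\infty]$.*

- *Coverability: some probability measure $\xi$ satisfies $\mu_\pi\le\kappa\xi$ for all $\pi\in\Pi$.*
- *Ratio realizability: $\mathcal G$ contains the extended ratio $d\mu_{\pi'}/d\mu_\pi$ for all $\pi,\pi'\in\Pi$.*

*For $\varepsilon,\delta\in(0,1)$, there is an algorithm that uses*
$$O\!\left(\frac{\kappa^2H^3\ln|\mathcal G|}{\varepsilon^4}+\frac{\kappa H^2}{\varepsilon^3}\ln\frac{2\kappa H|\Pi|}{\varepsilon\delta}\right)$$
*episodes and, with probability at least $1-\delta$, returns for every $\pi\in\Pi$ an interval of length at most $\varepsilon$ containing $J(\pi)$. The policy with the largest lower endpoint is then $\varepsilon$-optimal in $\Pi$.*

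The algorithm repeatedly runs a policy whose interval is still too long. By Proposition 5.1(2), such a policy visits a region that the data do not yet cover, and coverability limits how often this can happen. The proof is in Appendix D.

## 8 Conclusion

One realizable weight suffices to estimate the saturated interval at the minimax rate without any exploration, provided the weight takes its largest value where the policy leaves the data. Realizability of the projected weight alone supports no informative interval in the worst case, and doubles the irreducible error.

Three limitations remain. Algorithm 7.1 takes $O(n|\mathcal W|^2)$ evaluations, so it is not computationally efficient for large classes. Its validity rests on a barrier assumption that we do not test. We also do not claim that the online rate is optimal.

## A Proof of Theorem 4.1

A *labeled instance* is a finite instance with states $(s,\ell)\in\mathcal S\times\Lambda$ whose policy ignores $\ell$. Its *blurred law* is the law of the dataset after every label is replaced by an independent uniform number in $[0,1)$.

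To *realize* a labeled instance on $\mathcal S\times[0,1)$, cut $[0,1)$ into $m|\Lambda|$ equal cells and assign $m$ cells to each label. Whenever the environment or $\beta$ generates $(s,\ell)$, output $(s,y)$ with $y$ freshly uniform on the cells of $\ell$. A realization has the same value and minimax bias as the labeled instance. Its projected and saturated weights are also the same, with $\ell$ read off from $y$.

**Lemma A.1.** *The probability of an event under the blurred law is at most the supremum of its probabilities over all realizations.*

*Proof.* Choose the assignment of cells uniformly at random, and condition on the labeled dataset. Each of its $3n$ states selects a uniform index among the $m$ cells of its label. Two indices coincide with probability at most $\binom{3n}2/m$. If none do, the selected cells form a uniformly random tuple of distinct cells.

Under the blurred law the cells have this same conditional distribution, outside an event of probability at most $\binom{3n}2/m$. Hence the averaged law of the realizations is within $9n^2/m$ of the blurred law on every event. Let $m\to\infty$. $\square$

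For both statements of the theorem, use one action and the labels *seen* and *unseen*. Make every labeled state absorbing, and let $\beta$ charge only seen states.

**Statement 1.** Let $\mathcal S$ be a single state and $\mathcal W=\{0,1\}$. The noisy version of the instance with reward zero has $\beta=\mu_\pi$ and $w^\sharp_\pi=1$.

Consider two labeled instances that start in the unseen state. The seen reward is zero in both, and the unseen reward is $+1$ in one and $-1$ in the other. Both have $w^\sharp_\pi=0$, and their values are $\pm1$. Their blurred law is the data law of the noisy instance. By Lemma A.1, under this law an honest interval misses each of $\pm1$ with probability at most $\delta$.

**Statement 2.** Let $\mathcal S=\{-1,0,1\}$, and give the seen state $s$ the reward $s$. Let both $\iota$ and $\beta$ have the marginal $(\epsilon,1-2\epsilon,\epsilon)$ on $\mathcal S$.

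For $\sigma=\pm1$, define an instance in which the initial state is unseen exactly when $s=-\sigma$, and unseen states have reward $\sigma$. Then
$$w^\sharp_\pi=\mathbf 1\{s\ne-\sigma\},\qquad\epsilon_\star=\epsilon,\qquad J(\pi)=2\sigma\epsilon .$$
Let $\mathcal W$ consist of these two weights. The instances share one blurred law, under which $\Pr(\sigma\hat J\le0)\ge1/2$ for at least one $\sigma$. On that event $|\hat J-2\sigma\epsilon|\ge2\epsilon$, so Lemma A.1 gives the claim. $\square$

## B Proof of Theorem 6.3

**Statement 1.** Put $\lambda:=F\nu_C$ and $\theta:=\nu_C/\lambda$, with $\theta=1$ where $\lambda=0$. For each sign, build a labeled instance with $\Lambda=\{0,1\}^{\mathcal A}\cup\{\bot\}$. Call $((s,\ell),a)$ *seen* if $\ell\ne\bot$ and $\ell_a=1$.

- Initial states, and the rewards and successors of seen pairs, are drawn as in the original instance. Each new state $s$ receives independent label bits $\ell_a\sim\mathrm{Bernoulli}(\theta(s,a))$.
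- Every other pair yields reward $\pm1$ and leads to a state labeled $\bot$.
- The data distribution $\tilde\beta$ draws $(s,a)\sim\beta$, sets $\ell_a=1$, and draws the other bits as above.

The blurred law is the data law of the noisy version.

Let $\tilde F$ be the map $F$ of the labeled instance, and let $\tilde\nu:=w^C_\pi\tilde\beta$. The measure $\tilde F\tilde\nu$ is $\lambda$ with independent label bits attached. Its seen part is $\tilde\nu\le C\tilde\beta$, because $\theta\lambda=\nu_C$. Its remaining part is singular with respect to $\tilde\beta$ and lies over $\{\theta<1\}\subset\{w^C_\pi=C\}$.

Thus $\tilde\nu=C\tilde\beta\wedge\tilde F\tilde\nu$, and the saturated weight of the labeled instance is again $w^C_\pi$. A trajectory that leaves the seen pairs never returns, so the occupancy on seen pairs is $\tilde\nu$. The value is therefore $\langle\rho,\nu_C\rangle\pm(1-\nu_C(\mathcal X))$, an endpoint of $\mathcal I_C$. By Lemma A.1, each endpoint is missed with probability at most $\delta$.

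**Statement 2.** Use one action, $K:=N-1$ and $\mathcal S=\{o,\ast\}\cup\{-1,1\}^K$.

In the *null* instance, the chain starts at $o$. At each step it leaves $o$ with probability $(1-\gamma)/\gamma$ and moves to a uniform point $z$ of the cube. All other states are absorbing, and all rewards are $1$. The occupancy gives mass $1/2$ to $o$ and $1/2$ to the cube. Let $\beta=\mu_\pi/C+(1-1/C)\delta_\ast$. The value is $1$, and the saturated weight is $w_0=C\,\mathbf 1\{s\neq\ast\}$.

Put
$$\epsilon:=\min\left\{\frac12,\sqrt{\frac{CH\ln(N/\delta)}{6n}}\right\}.$$
In the labeled instance $j\in\{1,\dots,K\}$, the chain leaving $o$ moves to $z$ with probability $2^{-K}(1+\epsilon z_j)$. If $z_j=1$, the new state is labeled unseen with probability $\epsilon/(1+\epsilon)$. Unseen states are absorbing with reward $-1$. All other labels are seen, including those generated by $\beta$.

This instance has value $1-\epsilon/2$. Its saturated weight $w_j$ equals $C(1-\epsilon)$ on $\{z_j=-1\}$ and $w_0$ elsewhere, regardless of the label. Let $\mathcal W=\{w_0,\dots,w_K\}$.

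Let $P_0$ be the data law of the noisy null instance, and $P_j$ the blurred law of instance $j$. A record leaves $o$ with probability $p=(1-\gamma)/(2\gamma C)\le1/(CH)$. The likelihood ratio of $P_j$ to $P_0$ is $1+\epsilon z_j$ on such a record and $1$ on any other. Since the coordinates $z_j$ are orthonormal and $\epsilon\le1/2$,
$$\chi^2\Big(\frac1K\sum_jP_j\,\Big\|\,P_0\Big)=\frac{(1+p\epsilon^2)^n-1}{K},\qquad 1+\chi^2(P_0\|P_1)\le\Big(1+\frac43p\epsilon^2\Big)^n .$$
Let $M:=K\vee\delta^{-1}\ge16$. Then $N/\delta\le2M^2\le M^{9/4}$, so $np\epsilon^2\le\frac38\ln M$.

Let $E$ be the event that the interval misses $1-\epsilon/2$. Lemma A.1 gives $P_j(E)\le\delta$ for all $j\ge1$.

- If $M=K$, the first bound gives $P_0(E)\le\delta+\frac12K^{-5/16}\le\frac12$.
- If $M=1/\delta$, the second bound and the Cauchy–Schwarz inequality give $P_0(E)\le(\delta M^{1/2})^{1/2}=\delta^{1/4}\le\frac12$.

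Under $P_0$ the interval also contains $1$ with probability at least $1-\delta$. Its length is thus at least $\epsilon/2$ with probability at least $7/16$, and $\epsilon/2$ is at least the claimed bound. $\square$

## C Proof of Theorem 7.1

We prove a slightly more general version for use in Appendix D. Records may be collected sequentially, with $x_i$ having conditional law $\beta_i$ given the past. The conditional laws of $x^0_i$, and of $(r_i,x_i')$ given $x_i$, remain as before. All population quantities refer to the possibly random measure $\beta:=n^{-1}\sum_i\beta_i$.

If $\eta>1$, all claims are immediate. Assume $\eta\le1$.

**Step 1: Concentration.** Fix $w,v$ and one of the two choices of $c$. By (1) and (6),
$$\mathbb EZ=\mathbb E[wc]+\langle f,\mathcal R(w)\rangle+\frac\eta4D-\eta\,\mathbb Ew.\tag{7}$$
Since $|f'-f|\le|g'-g|\le1$, the three terms of (6) are bounded in absolute value by $1$, $2w$ and $\frac54\gamma Hw|g'-g|$. Using $\gamma H=H-1$, we obtain
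$$|Z|\le3CH,\qquad Z^2\le3+12Cw+5CH\cdot\gamma Hw(g'-g)^2 .$$

Put $t:=\eta/(24CH)$ and $L:=\ln(4|\mathcal W|^2/\delta)$. Let $\mathbb E_i$ denote expectation given the first $i-1$ records. Because $t|Z|\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$, the products of
$$\exp\big(\pm t(Z_i-\mathbb E_iZ_i)-t^2\,\mathbb E_iZ_i^2\big)$$
form a supermartingale for either sign. By Markov's inequality, with probability at least $1-2e^{-L}$,
$$|\bar Z-\mathbb EZ|\le t\,(3+12C\,\mathbb Ew+5CHD)+\frac L{tn}\le\eta+\frac\eta2\,\mathbb Ew+\frac\eta4D.\tag{8}$$
The last step uses $3t\le\eta/8$ and $L/(tn)=6\eta/7$. By a union bound, (8) holds for all pairs and both choices of $c$ with probability at least $1-\delta$. We work on this event and take $c=(1+r)/2$.

**Step 2: Lower bound on $\hat J_-$.** By (7), (8) and $0\le f\le1$, for all $w,v\in\mathcal W$,
$$\bar Z(w,v)\ge\mathbb E[wc]-\|\mathcal R(w)_-\|-\tfrac32\eta\,\mathbb Ew-\eta .$$
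The right side does not depend on $v$, so it is a lower bound on $\Psi_-$. With (2), this gives
$$\hat J_-\ge J_w-\epsilon(w)-\eta\,(4+3\,\mathbb Ew).\tag{9}$$
If $\epsilon(w)\le1$, then $\mathbb Ew\le2$ by (2), and the subtracted term is at most $10\eta$.

**Step 3: Upper bound on $\hat J_-$.** By (7), (8) and Lemma 6.1, for all $w,v\in\mathcal W$,
$$\begin{aligned}\bar Z(w,v)&\le\mathbb E[wc]+\langle f,\mathcal R(w)\rangle+\tfrac\eta2D-\tfrac\eta2\,\mathbb Ew+\eta\\&\le\mathbb E[wc]-\mathbb E(w-v)_++\langle g,\mathcal R(v)\rangle+\eta\\&\le\mathbb E[vc]+\mathcal R(v)_+(\{v<C\})+\eta .\end{aligned}$$
The last line uses $0\le c\le1$ and $0\le g\le\mathbf 1\{v<C\}$. It does not depend on $w$. Hence, for every $v\in\mathcal W$,
$$\hat J_-\le\mathbb E[v(1+r)]-1+2\,\mathcal R(v)_+(\{v<C\}).\tag{10}$$

**Step 4: Conclusion.** By (2), the right side of (10) is at most $J_v+\epsilon(v)$. Together with (9), this proves statement 1 for $\hat J_-$.

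Since $\mathbb E[v(1+r)]\le1+J(\pi)+2\|(v\beta-\mu_\pi)_+\|$, inequality (10) also gives $\hat J_-\le J(\pi)+2d(v)$. This is statement 2.

For $v=w^C_\pi$, the right side of (10) is the lower end of $\mathcal I_C$, by Proposition 5.1 and (3). Moreover $\epsilon(w^C_\pi)\le1$, so (9) applies with error $10\eta$. This is statement 3.

Replacing $r$ by $-r$ proves the corresponding claims for $\hat J_+$. $\square$

## D Proof of Theorem 7.4

**The algorithm.** Set
$$K:=\Big\lceil\frac{8\kappa H}\varepsilon\Big\rceil,\qquad m:=\Big\lceil\frac{28\cdot40^2\,H}{\varepsilon^2}\Big(2K\ln|\mathcal G|+\ln\frac{4K|\Pi|}\delta\Big)\Big\rceil,$$
and choose any $\pi_1\in\Pi$. In round $k=1,\dots,K$:

1. Run $\pi_k$ for $m$ episodes. With each new record, store the auxiliary actions for every policy in $\Pi$.
2. For every $\pi\in\Pi$, apply Algorithm 7.1 to all $km$ records, with cap $C=k$, level $\delta/(K|\Pi|)$ and class
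$$\mathcal W_k:=\left\{\frac{k}{1\vee(h_1+\dots+h_k)}:\ h_1,\dots,h_k\in\mathcal G\right\}.$$
3. If every interval has length at most $\varepsilon$, return the intervals. Otherwise, let $\pi_{k+1}$ be a policy with a longer interval.

The number of episodes is at most $Km$, which has the stated order. Since $|\mathcal W_k|\le|\mathcal G|^k$, every call has $\eta\le\varepsilon/40$.

The classes $\mathcal W_k$ do not depend on the data. The sequential version of Theorem 7.1 therefore applies to all calls together, with probability at least $1-\delta$. In round $k$, the data distribution is $\beta_k=k^{-1}\sum_{j\le k}\mu_{\pi_j}$.

**Validity.** Fix $\pi$, and let $h_j\in\mathcal G$ be a version of $d\mu_{\pi_j}/d\mu_\pi$. Write $p$ and $p_j$ for the densities of $\mu_\pi$ and $\mu_{\pi_j}$ with respect to $\xi$.

Almost everywhere on $\{p>0\}$, we have $\sum_jh_j=\sum_jp_j/p$. Almost everywhere on $\{p=0,\ \sum_jp_j>0\}$, some $h_j$ is infinite. In both cases the corresponding element of $\mathcal W_k$ equals
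$$v:=k\wedge\frac{d\mu_\pi}{d\beta_k}.$$
This is a barrier by Proposition 5.1(2). By Theorem 7.1(2), every computed interval contains the value of its policy.

**Termination.** Suppose round $k$ does not stop. Let $v$ be the barrier above for $\pi_{k+1}$, and put $u_k:=\|(\mu_{\pi_{k+1}}-k\beta_k)_+\|$. Proposition 5.1(2) gives $\epsilon_{\pi_{k+1}}(v)\le2Hu_k$.

If $\epsilon_{\pi_{k+1}}(v)>1$, then $u_k>1/(2H)$. Otherwise, Theorem 7.1(1) gives $\varepsilon<4Hu_k+20\eta\le4Hu_k+\varepsilon/2$. In either case $u_k>\varepsilon/(8H)$.

Consider the envelope $\bar\mu_k:=\mu_{\pi_1}\vee\dots\vee\mu_{\pi_k}$. Since $\bar\mu_k\le k\beta_k$,
$$\|\bar\mu_{k+1}\|-\|\bar\mu_k\|=\|(\mu_{\pi_{k+1}}-\bar\mu_k)_+\|\ge u_k .$$
If none of the $K$ rounds stopped, then $\|\bar\mu_{K+1}\|>1+K\varepsilon/(8H)>\kappa$. This contradicts $\bar\mu_{K+1}\le\kappa\xi$. $\square$
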